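# Small initialization can memorize: The failure exponent of gradient descent for overparameterized low-rank matrix reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent from a small random initialization recovers a low-rank matrix with high probability, even when the model can interpolate the data in many other ways. We ask whether smallness alone is responsible, and how likely the exceptional initializations are. Consider $m$ Gaussian measurements of an $n\times n$ matrix of bounded rank, with $Cn\le m\le n^2/C$. Once the number of parameters exceeds a constant multiple of $m$, we show that there are arbitrarily small initializations from which gradient descent *memorizes*: the training loss tends to zero, yet no iterate predicts appreciably better than the zero matrix. Such initializations can even have orthonormal columns. For a Gaussian initialization of scale $\alpha$ and width $r$, we bound their probability above and below by powers of $\alpha$. When $m\le n^{3/2}$ the exponents match asymptotically, and equal $r$ times the relative spectral gap of the matrix used in spectral initialization. For a rank-one ground truth this is also the exponent of the probability that recovery fails. For small steps it is $r\big(\sqrt{m/2n}-1+\sqrt{n/8m}\big)$.

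## 1 Introduction

An overparameterized model has many solutions with zero training error, and the training algorithm decides which one is found. Low-rank matrix reconstruction is one of the few nonlinear problems where this selection can be analyzed. Stöger and Soltanolkotabi [1] showed that gradient descent started near the origin first acts as a power method. It thereby finds the column space of the ground truth and goes on to recover it, at any width.

Their guarantees are of two kinds. For a square factor, *every* small orthonormal initialization succeeds. For a factor of general width $r$, a small Gaussian initialization succeeds outside an event of probability $Ce^{-cr}$. What happens on that event is left open. It could be an artifact of the proof, since a poorly aligned start might only delay recovery. That would agree with the usual picture of benign nonconvex problems, in which bad starting points form a null set. This leads to our question.

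> *Can gradient descent overfit from an arbitrarily small initialization? If so, how likely is a random initialization to do it?*

We answer both parts for Gaussian measurements.

> *It can, as soon as the model is overparameterized by a constant factor. The probability is a power of the initialization scale, and the exponent is the width times the relative gap of the spectral method.*

The failure is complete. The iterates converge geometrically to a global minimizer, and the relative test error stays above $1-\varepsilon$ at all times, so early stopping does not help. Bad initializations also need not look unusual. They lie within relative distance $O(\sqrt m/n)$ of a typical Gaussian one. For a rank-one ground truth they occur among scaled orthonormal matrices with $n-1$ columns, whereas by [1] there are none with $n$ columns.

## 2 Low-rank matrix recovery via factorized gradient descent

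Let $X\in\mathbb R^{n\times r_\star}$ have condition number at most $\kappa$, normalized so that $\|XX^T\|_F=1$. Denote the nonzero eigenvalues of $XX^T$ by $\theta_1\ge\dots\ge\theta_{r_\star}$. Let $A_1,\dots,A_m$ be independent symmetric matrices with independent $\mathcal N(0,1)$ entries on the diagonal and $\mathcal N(0,1/2)$ entries above it. Set
$$[\mathcal A(Y)]_i=m^{-1/2}\langle A_i,Y\rangle,\qquad y=\mathcal A(XX^T),\qquad f(U)=\tfrac14\|y-\mathcal A(UU^T)\|^2 .$$
For $U_0\in\mathbb R^{n\times r}$, gradient descent is the iteration
$$U_{t+1}=U_t-\mu\nabla f(U_t)=U_t+\mu\,\mathcal A^*\big(y-\mathcal A(U_tU_t^T)\big)U_t. \tag{1}$$
A *Gaussian initialization of scale $\alpha$* has independent centered Gaussian entries of variance $\alpha^2/r$.

**Definition 2.1.** Fix $\varepsilon>0$. An initialization $U_0$ *memorizes* if $U_t$ converges to a zero of $f$ and $\|U_tU_t^T\|_F\le\varepsilon$ for all $t\ge0$.

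In that case $\|U_tU_t^T-XX^T\|_F\ge1-\varepsilon$ for all $t$.

## 3 Main results

Spectral initialization uses the matrix $M=\mathcal A^*(y)$. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues and $v_1,\dots,v_n$ its eigenvectors. Define
$$g_i=\log(1+\mu\lambda_i),\qquad I_j=\sum_{i\le j}\Big(\frac{g_i}{g_j}-1\Big),\qquad \nu=\sqrt{\frac{2n}{m}} .$$
The matrix $M$ has $r_\star$ outliers of order one, followed by a bulk whose upper edge is close to $\nu$.

Throughout, $r_\star$, $\kappa$ and $0<\varepsilon\le\varepsilon_0(r_\star,\kappa)$ are fixed. The symbol $o(1)$ refers to $n\to\infty$, uniformly in all other parameters.

### 3.1 General case: Gaussian initialization

**Theorem 3.1.** *There are constants $C_1,C_2$, depending only on $r_\star,\kappa,\varepsilon$, with the following property. Assume*
$$C_2\,n\le m\le n\min\{r,n\}/C_2,$$
*and set $k=\lceil C_1m/n\rceil$ and $\ell=r_\star+k$. With probability $1-o(1)$ over $\mathcal A$, the following statements hold simultaneously for all $0<\mu\le1/C_2$ and $0<\alpha\le n^{-25}$. Probabilities refer to a Gaussian initialization of scale $\alpha$, with $\mathcal A$ fixed.*

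1. *We have*
$$(\alpha/C_2)^{\,rI_\ell}\le\mathbb P(U_0\text{ memorizes})\le(n^3\alpha)^{\,rI_{r_\star+1}} .$$
2. *If $r_\star=1$, the same two bounds hold for the probability that recovery fails, meaning that $\|U_tU_t^T-XX^T\|_F>1/n$ for all $t$.*
3. *With probability at least $0.9$, there is a memorizing $U_0'$ with $\|U_0'-U_0\|_F\le4\sqrt{\ell/n}\,\|U_0\|_F$.*

The condition $nr\ge C_2m$ is optimal up to the constant. If $r+r_\star\le cm/n$, the restricted isometry property forces every zero of $f$ to satisfy $UU^T=XX^T$, so no initialization memorizes.

For $m\le n^{3/2}$ the two exponents agree asymptotically and can be computed.

**Corollary 3.2.** *If in addition $m\le n^{3/2}$, then with probability $1-o(1)$ over $\mathcal A$,*
$$\frac{\log\mathbb P(U_0\text{ memorizes})}{r\log\alpha}=\Big(1+o(1)+O\Big(\frac{\log n}{\log(1/\alpha)}\Big)\Big)\sum_{i=1}^{r_\star}\left(\frac{\log\big(1+\mu(\theta_i+\nu^2/(4\theta_i))\big)}{\log(1+\mu\nu)}-1\right).$$
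*For $r_\star=1$ the same holds for the failure probability, and as $\mu\to0$ the sum tends to*
$$\sqrt{\frac m{2n}}-1+\sqrt{\frac n{8m}} .$$

**Interpretation.** The top of the bulk needs about $T=\log(1/\alpha)/g_{r_\star+1}$ iterations to become large. To stay small for that long, each of the $r$ coordinates of $U_0$ along an outlier $v_i$ must lie in a window of length about $e^{-g_iT}$. Its typical size is $\alpha$, so each coordinate costs a factor $\alpha^{g_i/g_{r_\star+1}-1}$. The theorem says that, to leading order, there is no further cost. If the bulk becomes large first, it fits the data exactly and the signal is never learned.

### 3.2 Special case: orthonormal initialization

**Theorem 3.3.** *In the setting of Theorem 3.1, the following also holds with probability $1-o(1)$. Suppose that either*

- *$r\le n-\ell$, or*
- *$r\le n-r_\star$, $m\le n^{3/2}$ and $\alpha\ge\exp(-n^{1/4})$.*

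*Then there is $U\in\mathbb R^{n\times r}$ with $U^TU=\mathrm{Id}$ such that $\alpha U$ memorizes.*

By [1, Theorem 3.5], every orthonormal $U$ leads to recovery when $r=n$. For $r_\star=1$, that theorem therefore becomes false when a single column is removed.

## 4 Related work

**Recovery from small initialization.** Implicit regularization in this model was conjectured in [3]. It was established under restricted isometry in [2] for $r=n$, and in [1] for all widths. Later work treats incremental learning [4], asymmetric and perturbed iterations [5], and preconditioning [6]. These results assume, or deduce from randomness, that the initialization has a non-negligible signal component. The greedy description of the limit $\alpha\to0$ in [7] likewise assumes a nondegenerate initial direction. We study the complementary event. A small-ball estimate inserted into [1, Lemma 8.6] would improve the bound $Ce^{-cr}$ to a power of $\alpha$, but its exponent would not grow with $m/n$.

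**Bad global minima.** Positive semidefinite interpolants with large test error exist for Gaussian measurements [8], and large initializations lead to lazy training [15]. Adversarial initializations of neural networks are constructed empirically in [9]. The role of the rank of the initialization is studied in [10]. We know of no earlier proof that bad interpolants of Gaussian measurements are reached from arbitrarily small initializations. For narrow factors there are no spurious second-order critical points [11], and strict saddles are almost surely avoided [12].

**Rare exits from unstable equilibria.** Exponents of the same form as $I_j$ were found by Bakhtin and Chen [13] for atypical exits of a weakly perturbed flow from a repelling equilibrium. Thinness of the set of points that linger near a saddle is also the basis of [14]. These local results explain the shape of our formula. Our main task is global: we must identify exits that lead to memorization and follow them through the nonlinear dynamics to convergence.

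We use standard invariant-cone and Lyapunov–Perron arguments. The path-length argument in Section 8 is as in [15].

## 5 Overview and key ideas of the proof

### 5.1 Decomposition of the iterates and the loss

Let $V=(v_1,\dots,v_{r_\star})$, $V_\perp=(v_{r_\star+1},\dots,v_n)$, $\Pi=V_\perp V_\perp^T$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_{r_\star})$. We write
$$U_t=VS_t+N_t,\qquad S_t=V^TU_t,\qquad N_t=\Pi U_t,\qquad Z_t=U_tU_t^T,$$
and call $S_t$ the signal and $N_t$ the noise.

We also split the measurements along $y$. Let $Q$ be the orthogonal projection onto $y^\perp$, and put $\mathcal B=Q\mathcal A$ and $q(U)=\langle M,UU^T\rangle/\|y\|^2$. Then $\mathcal A(UU^T)=q(U)y+\mathcal B(UU^T)$, so
$$4f(U)=\|y\|^2(1-q(U))^2+\|\mathcal B(UU^T)\|^2, \tag{2}$$
$$U_{t+1}=U_t+\mu(1-q(U_t))MU_t-\mu R_t,\qquad R_t=\mathcal B^*\mathcal B(Z_t)U_t. \tag{3}$$

### 5.2 How the bulk fits the data

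Spread a trace of $1/\nu$ evenly over the top $k$ bulk eigenvectors of $M$. The resulting matrix has $q\approx1$. Its Frobenius norm is $1/(\nu\sqrt k)$, which is small when $k\gg m/n$. Since $\mathcal B$ is independent of $M$ given $y$, the second term in (2) is small too. So a matrix close to zero nearly interpolates the data.

We reach such a matrix by following a reference trajectory that ignores $\mathcal B$ and has no signal (the *memorization phase*). The remaining residual then decays geometrically (the *local convergence phase*).

### 5.3 Keeping the signal small

Taking $S_0=0$ is not a solution. The term $R_t$ feeds the signal, which grows about $1/\nu$ times faster than the noise. We instead prescribe the signal at the *end* of the memorization phase and find $S_0$ by Brouwer's theorem. Every terminal value in a ball is attained. A Jacobian estimate then converts this into a lower bound on probability.

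## 6 Preliminaries

### 6.1 Notation and constants

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\mathrm{sv}_j$ for the $j$th largest singular value. Constants $C,c>0$ depend only on $r_\star$ and $\kappa$. The remaining constants are chosen in this order:

1. a target residual $\rho_\star$, small in terms of $\varepsilon$;
2. a radius $\sigma$, small in terms of $\rho_\star$;
3. $C_1=C\sigma^{-4}$;
4. $C_2$, so large that $k\le r$ and that $\mu$, $\nu$, $k/n$ are small in terms of $\sigma$. In particular $\nu\le\sigma^2$.

Finally, $n$ is large. The symbols $\lesssim$ and $O(\cdot)$ may hide a dependence on $\rho_\star$, but never on $\sigma$. We put $b=\mu\nu$, and note that $\nu\ge n^{-1/2}$. Standard facts on nets, Gaussian concentration and Chevet's inequality can be found in [19].

### 6.2 Restricted isometry and its consequences

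Fix a small absolute constant $\delta\le1/2$. By [16], with probability $1-o(1)$ we have $\big|\|\mathcal A(Y)\|^2-\|Y\|_F^2\big|\le\delta\|Y\|_F^2$ for all symmetric $Y$ of rank at most $s=\lfloor cm/n\rfloor$. We may assume $3\le s\le m/n$.

Split a symmetric $Y$ into blocks $Y_0,Y_1,\dots$ of $s$ eigenvalues each, in order of decreasing modulus. Then $\sum_{j\ge1}\|Y_j\|_F\le\|Y\|_*/\sqrt s$, which gives
$$\|\mathcal A(Y)\|\le C(\|Y\|_F+\nu\|Y\|_*),\qquad \|Y\|_F\le C(\|\mathcal A(Y)\|+\nu\|Y\|_*). \tag{4}$$
Applying the first bound to the symmetric part of $UD^T$ yields
$$\|\mathcal A(UD^T)\|\le C(\|U\|+\nu\|U\|_F)\|D\|_F. \tag{5}$$
If $Y$ is the best rank-$s$ approximation of $\mathcal A^*(w)$, then $\|Y\|_F^2=\langle w,\mathcal A(Y)\rangle\le2\|w\|\|Y\|_F$. Hence
$$\|\mathcal A^*(w)\|\le2\|w\|,\qquad \mathrm{sv}_{s+1}(\mathcal A^*(w))\le C\nu\|w\|. \tag{6}$$
These upper bounds on $\mathcal A$ and $\mathcal A^*$ also hold for $\mathcal B$ and $\mathcal B^*$. The Hessian of $f$ is
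$$\nabla^2f(U)[D,D]=2\|\mathcal A(UD^T)\|^2-\langle M-\mathcal A^*\mathcal A(UU^T),DD^T\rangle. \tag{7}$$

### 6.3 The spectral matrix

Let $P=XX^T$, let $G$ be distributed as $A_1$, and set $G^\perp=G-\langle G,P\rangle P$. We have $A_i/\sqrt m=y_iP+G_i^\perp/\sqrt m$, where the $G_i^\perp$ are independent copies of $G^\perp$, independent of $y$. Rotate the index $i$ so that $y$ becomes a coordinate direction. This shows that, conditionally on $y$, the matrix $M$ and the operator $\mathcal B$ are independent, with
$$M\overset d=\|y\|^2P+\|y\|\frac{G^\perp}{\sqrt m},\qquad \mathcal B^*(w)\overset d=\|Qw\|\frac{G^\perp}{\sqrt m}.$$
For fixed symmetric $Y$, the vector $\mathcal B(Y)$ is conditionally a centered Gaussian with covariance at most $\|Y\|_F^2\,\mathrm{Id}/m$.

Eigenvalue rigidity [17] implies that, with probability $1-o(1)$, the $j$th largest eigenvalue of $\pm G/\sqrt{2n}$ is within $C((j/n)^{2/3}+n^{-1/3})$ of $1$ for all $j\le n/2$. The matrix $M$ equals $\|y\|G/\sqrt m$ plus $(1+o(1))P$. Weyl's inequality and interlacing therefore give, with probability $1-o(1)$,
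$$0.99\le\|y\|\le1.01,\quad c\le\lambda_{r_\star}\le\lambda_1\le2,\quad \max_{i>r_\star}|\lambda_i|\le1.01\nu,\quad\lambda_\ell\ge0.99\nu, \tag{8}$$
$$|\lambda_i/\nu-1|\le C\big((\ell/n)^{2/3}+n^{-1/3}\big)\qquad(r_\star<i\le\ell). \tag{9}$$
If $r_\star=1$, the Davis–Kahan theorem also gives $\|v_1-X\|\le C\nu$ for a suitable sign of $v_1$.

We work on these events from now on. In particular,
$$0.98b\le g_\ell\le g_{r_\star+1}\le1.01b,\qquad c/\nu\le I_{r_\star+1}\le C/\nu,\qquad I_{r_\star+1}\le I_\ell .$$

**Lemma 6.1.** *Suppose that $f(U)\le1$ and $\nu\|U\|_F^2\le K$. Then $\|U\|$ and $\|\nabla^2f(U)\|$ are bounded in terms of $K$. If $\mu$ is small in terms of $K$, then*
$$f(U-\mu\nabla f(U))\le f(U)-\tfrac\mu2\|\nabla f(U)\|_F^2 .$$

*Proof.* By (4), $\|U\|^2\le\|UU^T\|_F\le C(1+K)$. By (6), each point on the segment from $U$ to $U-\mu\nabla f(U)$ has the form $EU$ with $\|E\|\le2$. Then (4)–(7) bound the Hessian on this segment in terms of $K$, and Taylor's formula gives the claim. ∎

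### 6.4 Matrices spread over the bulk

For $\Gamma\in\mathbb R^{(n-r_\star)\times r}$, let $\mathcal S(\Gamma)=\{V_\perp\Delta\Gamma:\Delta\text{ diagonal}\}$. This space has dimension at most $n$ and is invariant under multiplication by $M$. We call $\Gamma$ *regular* if every $N\in\mathcal S(\Gamma)$ has the following two properties, where $c_0$ is a small absolute constant.

**(a)** $\|\mathcal B(NN^T)\|\le2\|NN^T\|_F+\sigma^2\nu\|N\|_F^2$.

**(b)** If $\|N\|\le c_0\nu\|N\|_F$ and $\|MN\|_F\ge\frac\nu2\|N\|_F$, then
$$\|\mathcal A^*(w)U\|_F\ge c_0\nu\|N\|_F\|w\|\quad\text{for all }w\text{ and all }U\text{ with }\|U-N\|_F\le c_0\|N\|_F .$$

**Lemma 6.2.** *For each fixed $\Gamma$, the probability that (4)–(9) hold and $\Gamma$ is not regular is at most $e^{-n}$.*

The proof is in Appendix A.

## 7 Analysis of the memorization phase

This section and the next are deterministic. Lemmas 7.2 and 7.3 are proved in Appendix B.

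**Definition 7.1.** A matrix $\bar N_0$ is *admissible* with horizon $T_0\in\mathbb N$ if it lies in $\mathcal S(\Gamma)$ for a regular $\Gamma$ and, with $N^\sharp=(\mathrm{Id}+\mu M)^{T_0}\bar N_0$,
$$bT_0\ge20\log n,\quad\|\bar N_0\|_F\le e^{-0.95bT_0},\quad\tfrac14\le\nu\|N^\sharp\|_F^2\le4,\quad\|N^\sharp\|^2\le\sigma^4\nu .$$

Fix an admissible $\bar N_0$. The reference trajectory is
$$\bar N_{t+1}=(\mathrm{Id}+\mu\rho_tM)\bar N_t,\qquad\rho_t=1-q(\bar N_t),\qquad\bar Z_t=\bar N_t\bar N_t^T .$$
Let $T$ be the first time with $\rho_T\le\rho_\star$, and set
$$a_t=e^{1.8b(t-T)},\qquad\tau_t=\sigma a_t^{3/4}.$$

**Lemma 7.2.** *We have $|T-T_0|\lesssim1/b$. For $t\le T$,*
$$0<\rho_t\le1.001,\qquad0\le\rho_t-\rho_{t+1}\lesssim ba_t,$$
$$\nu\|\bar N_t\|_F^2\lesssim a_t,\qquad\|\bar N_t\|^2\lesssim\sigma^4\nu a_t,\qquad\|\bar Z_t\|_F+\|\mathcal B(\bar Z_t)\|\lesssim\sigma^2a_t .$$
*Moreover, $\frac12\le\nu\|\bar N_T\|_F^2\le2$ and $\|M\bar N_T\|_F\ge\frac\nu2\|\bar N_T\|_F$.*

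Gradient descent follows the reference for as long as its signal stays small. We allow an initial discrepancy
$$\|N_0-\bar N_0\|_F\le e^{-1.4bT_0}. \tag{10}$$

**Lemma 7.3.** *Assume (10). Let $t\le T$, and suppose that $\|S_j\|_F\le2\tau_j$ for all $j\le t$. Then $f(U_t)\le1$ and*
$$\nu\|U_t-\bar N_t\|_F^2\lesssim\sigma^4a_t,\qquad|q(U_t)-q(\bar N_t)|\lesssim\sigma^2a_t,\qquad\|\mathcal B(Z_t)\|+\|Z_t\|_F\lesssim\sigma\sqrt{a_t}.$$

The next lemma shows that the hypothesis on the signal can be met.

**Lemma 7.4.** *Let $N_0=N_0(S_0)$ depend continuously on $S_0$ in the ball $\|S_0\|_F\le\tau_0$, and assume that it satisfies $\Pi N_0=N_0$ and (10) there. For every $S^\star$ with $\|S^\star\|_F\le\sigma$, there is an $S_0$ such that the trajectory from $VS_0+N_0(S_0)$ satisfies*
$$\|S_t\|_F\le\tau_t\quad(0\le t\le T),\qquad S_T=S^\star .$$

*Proof.* By (3),
$$S_{t+1}=E_tS_t-\mu V^TR_t,\qquad E_t=\mathrm{Id}+\mu(1-q(U_t))\Lambda .$$
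Let $\omega=\rho_\star\lambda_{r_\star}/2$. If $t<T$ and $\|S_j\|_F\le2\tau_j$ for $j\le t$, then Lemma 7.3 and (6) give
$$E_t\succeq(1+\mu\omega)\mathrm{Id},\qquad\|V^TR_t\|_F\le2\sqrt{r_\star}\,\|\mathcal B(Z_t)\|\,\|Z_t\|_F^{1/2}\lesssim\sigma^{1/2}\tau_t. \tag{11}$$

Choose a continuous $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
$$\chi_t=\prod_{j\le t}\chi(\|S_j\|_F/\tau_j),\qquad\tilde E_t=\chi_tE_t+(1-\chi_t)(1+\mu\omega)\mathrm{Id}.$$
Define a backward recursion by
$$\tilde S_T=S^\star,\qquad\tilde S_t=\tilde E_t^{-1}\big(\tilde S_{t+1}+\mu\chi_tV^TR_t\big).$$
All these quantities are continuous in $S_0$, and (11) applies whenever $\chi_t>0$. Since $\tau_T=\sigma$ and $\tau_{t+1}\le(1+2\mu\nu)\tau_t$, backward induction gives
$$\|\tilde S_t\|_F\le\frac{1+2\mu\nu+O(\mu\sigma^{1/2})}{1+\mu\omega}\,\tau_t\le\tau_t .$$

Thus $S_0\mapsto\tilde S_0$ maps the ball of radius $\tau_0$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point, forward induction shows that $S_t=\tilde S_t$ and $\chi_t=1$ for every $t\le T$. ∎

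## 8 Analysis of the local convergence phase

**Theorem 8.1.** *Let $\bar N_0$ be admissible. If (10) holds and $\|S_t\|_F\le\tau_t$ for all $t\le T$, then $U_0$ memorizes. Moreover, $f(U_t)\le(1-c_0^2b)^{t-T}$ for $t\ge T$.*

*Proof.* For $t\le T$, Lemma 7.3 gives $\|Z_t\|_F\le O(\sigma)\le\varepsilon$. Write $e_t=\|y-\mathcal A(Z_t)\|=2\sqrt{f(U_t)}$. The same lemma and (2) give
$$e_T\le2\rho_\star,\qquad\sqrt\nu\,\|U_T-\bar N_T\|_F\le\rho_\star .$$

By Lemma 7.2, $\bar N_T$ satisfies the hypotheses of property (b). Suppose that $\sqrt\nu\|U_t-\bar N_T\|_F\le c_0/\sqrt2$. Then (b) yields $\|\nabla f(U_t)\|_F\ge c_0\sqrt{\nu/2}\,e_t$. Lemma 6.1 now gives $f(U_{t+1})\le(1-c_0^2b)f(U_t)$, and also
$$\tfrac12c_0\sqrt{\nu/2}\;e_t\|U_{t+1}-U_t\|_F\le f(U_t)-f(U_{t+1})\le\tfrac12e_t(e_t-e_{t+1}).$$
If $e_t=0$, the iteration has stopped. Otherwise we divide by $e_t$ and sum, which gives
$$\sqrt\nu\,\|U_{t+1}-\bar N_T\|_F\le\rho_\star+\sqrt2\,e_T/c_0\le4\rho_\star/c_0<c_0/\sqrt2 .$$
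By induction these estimates hold for all $t\ge T$. The path has finite length, so it converges to a zero of $f$.

Finally, $\|y-\mathcal A(\bar Z_T)\|\le2\rho_\star$ and $\nu\|Z_t-\bar Z_T\|_*\le C\rho_\star$. The second inequality in (4) gives $\|Z_t\|_F\le\|\bar Z_T\|_F+C\rho_\star\le\varepsilon$. ∎

We also need the volume of the set of signals covered by this theorem. Let $p=rr_\star$.

**Lemma 8.2.** *Let $N_0=\bar N_0$ be admissible, and let $\Omega=\{S_0:\|S_t\|_F\le\tau_t\text{ for all }t\le T\}$. Then*
$$\mathrm{vol}(\Omega)\ge(2\sigma/\sqrt p)^p\exp\Big(-rT_0\sum_{i\le r_\star}g_i-O(r/\nu)\Big).$$

*Proof.* The map $\Psi:S_0\mapsto S_T$ is polynomial. By Lemma 7.4, $\Psi(\Omega)$ contains the ball of radius $\sigma$, whose volume is at least $(2\sigma/\sqrt p)^p$. By the area formula, it suffices to bound $|\det D\Psi|$ on $\Omega$.

The derivative $D\Psi$ is a $p\times p$ block of the product of the operators $\mathrm{Id}-\mu\nabla^2f(U_t)$, $t<T$. These are positive semidefinite by Lemma 6.1. Lemmas 7.2 and 7.3 give $\|\mathcal A(Z_t)\|\lesssim\sqrt{a_t}$. So by (6) and (7), the $t$th operator is bounded above by
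$$D\mapsto\big((1+O(\mu\sqrt{a_t}))\mathrm{Id}+\mu M\big)D .$$
The product of its $p$ largest singular values is therefore at most $\exp\big(r\sum_{i\le r_\star}g_i+O(r\mu\sqrt{a_t})\big)$. Such products are submultiplicative. The claim follows from $\sum_{t<T}\mu\sqrt{a_t}\lesssim1/\nu$, $g_i\le2\mu$ and $T\le T_0+O(1/b)$. ∎

## 9 Proof of the main results

### 9.1 Choice of the horizon

Let $\mathcal I=\{r_\star+1,\dots,n\}$ for Theorem 3.1, and $\mathcal I=\{r_\star+1,\dots,r_\star+r\}$ for Theorem 3.3. Let $T_0$ be the first integer for which the numbers $d_i=\alpha e^{T_0\min\{g_i,g_\ell\}}$ satisfy $\nu\sum_{i\in\mathcal I}d_i^2\ge1$. At least $k$ of them equal the largest one, $d_\ell$. Hence
$$1\le\nu\sum_{i\in\mathcal I}d_i^2\le1.1,\qquad\frac1{\nu n}\le d_\ell^2\le\frac{1.1}{\nu k}\le\frac\nu{C_1}. \tag{12}$$
In particular $n^{-1/2}\le d_\ell\le1$. Together with $\alpha\le n^{-25}$, this gives
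$$T_0\le\frac{\log(1/\alpha)}{g_\ell},\qquad e^{-1.04bT_0}\le\alpha\le e^{-0.98bT_0}. \tag{13}$$
It follows that $bT_0\ge20\log n$ and $2\alpha\sqrt n\le e^{-0.95bT_0}$. For an admissible matrix with this horizon, $\tau_0\lesssim e^{-1.35bT_0}$, so $\tau_0\le\alpha$.

To give the top $k$ bulk directions equal size at time $T_0$, we use the weights
$$\varphi_i=e^{-T_0(g_i-g_\ell)_+}\in(0,1],\qquad\Phi=\mathrm{diag}(\varphi_i)_{i>r_\star}.$$

### 9.2 Proof of Theorem 3.1

**Lower bound.** Let $\Gamma$ have independent $\mathcal N(0,1/r)$ entries. By Lemma 6.2, Fubini's theorem and Markov's inequality, we may assume that $\Gamma$ is regular with probability at least $0.99$. This excludes a set of operators $\mathcal A$ of probability at most $100e^{-n}$, and that set does not depend on $\alpha$ or $\mu$.

Set $\bar N_0=\alpha V_\perp\Phi\Gamma$, so that $N^\sharp=V_\perp\mathrm{diag}(d_i)\Gamma$. Each of the following holds with probability at least $0.99$.

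- $\|\bar N_0\|_F\le\alpha\|\Gamma\|_F\le2\alpha\sqrt n$.
- $\frac14\le\nu\|N^\sharp\|_F^2\le4$, by (12) and Chebyshev's inequality.
- $\|N^\sharp\|^2\le C\nu/C_1\le\sigma^4\nu$, by Markov's inequality. Indeed, Chevet's inequality and $r\ge k$ give $\mathbb E\|N^\sharp\|\le d_\ell+(\sum d_i^2/r)^{1/2}\le2\sqrt{\nu/C_1}$.

So $\bar N_0$ is admissible for all $\Gamma$ in a set $\mathcal G$ of probability at least $0.95$.

The noise of a Gaussian initialization is $N_0=\alpha V_\perp\Gamma$, which is admissible when $\Gamma\in\Phi\mathcal G$. The map $\Phi$ is a contraction and the Gaussian density decreases with the norm. Hence
$$\mathbb P(\Gamma\in\Phi\mathcal G)\ge0.95(\det\Phi)^r=0.95\exp\Big(-rT_0\sum_{r_\star<i\le\ell}(g_i-g_\ell)\Big).$$

The signal $S_0$ is independent of $N_0$. Since $\tau_0\le\alpha$, its density on $\Omega$ is at least $(r/(2\pi\alpha^2))^{p/2}e^{-r/2}$. By Theorem 8.1, Lemma 8.2 and (13), there is $C'$ depending on $\sigma$ such that
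$$\mathbb P(U_0\text{ memorizes})\ge\alpha^{-p}\exp\Big(-rT_0\Big[\sum_{i\le r_\star}g_i+\sum_{r_\star<i\le\ell}(g_i-g_\ell)\Big]-\frac{C'r}\nu\Big)\ge\alpha^{rI_\ell}e^{-C'r/\nu}.$$
As $I_\ell\ge c/\nu$, this proves the lower bounds in parts 1 and 2.

**Part 3.** Suppose that the noise of $U_0$ is $\alpha V_\perp\Gamma$ with $\Gamma\in\mathcal G$. Lemma 7.4 and Theorem 8.1 provide a memorizing $U_0'=VS_0'+\alpha V_\perp\Phi\Gamma$ with $\|S_0'\|_F\le\alpha$. In the eigenbasis of $M$, it differs from $U_0$ only in the first $\ell$ rows. With probability at least $0.99$, these rows of $U_0$ have total norm at most $1.5\alpha\sqrt\ell$, and $\|U_0\|_F\ge\alpha\sqrt n/2$. Then $\|U_0'-U_0\|_F\le2\alpha\sqrt\ell$, which proves part 3.

**Upper bound.** Write $g=g_{r_\star+1}$ and $I=I_{r_\star+1}$. One step of (1) is
$$U\mapsto(\mathrm{Id}+\mu M)U-\mu\,\mathcal A^*\mathcal A(UU^T)U .$$
By (5) and (6), the cubic term has Lipschitz constant at most $C\mu\beta^2$ on the Frobenius ball of radius $\beta$. By (8), there is therefore a constant $c_1>0$ with the following *cone property*. If two points of the ball $\|U\|_F^2\le c_1$ have a difference with $\|\delta N\|_F\le\|\delta S\|_F$, then so do their images, and $\|\delta S\|_F$ grows by a factor of at least $1+\mu\lambda_{r_\star}/2$. The same holds for tangent vectors.

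Let $\zeta=n^{-2}$ and let $K$ be a large absolute constant. Fix $N_0$ with $0<\|N_0\|_F\le\zeta/2$. Put $\beta_t=2\|N_0\|_Fe^{gt}$, let $T'$ be the last time with $\beta_{T'}\le\zeta$, and define
$$\Omega'=\{S_0:\|S_t\|_F\le K\beta_t\text{ for all }t\le T'\}.$$
Note that $\sum_{t\le T'}\mu\beta_t^2\le C\zeta^2/\nu=o(1)$. While $\|S_t\|_F\le K\beta_t$ and $\|N_t\|_F\le\beta_t$, we have
$$\|N_{t+1}\|_F/\beta_{t+1}\le\|N_t\|_F/\beta_t+C\mu\beta_t^2 .$$
Hence $\|N_t\|_F\le\beta_t$ for $t\le T'$, up to and including the first time at which $\|S_t\|_F>K\beta_t$.

*Step 1: initializations outside $\Omega'$.* Suppose that $\|U_0\|_F\le\zeta/2$ and $S_0\notin\Omega'$. At the first violation,
$$K\|N_t\|_F<\|S_t\|_F\le2K\zeta. \tag{14}$$
Apply the cone property to $U_t$ and $0$. The signal grows and dominates the noise until $\|U\|_F^2>c_1$. At that time $\|UU^T\|_F\ge\|SS^T\|_F\ge c_1/(2\sqrt{r_\star})$. We choose $\varepsilon_0$ smaller than this number, so $U_0$ does not memorize.

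For $r_\star=1$ we use [1, Theorem 9.6], which in our normalization says the following. Assume that the step size and the rank-$3$ isometry constant are sufficiently small. Let $W=U_t^TX/\|U_t^TX\|$, and let $W_\perp$ be an orthonormal basis of its complement. Suppose that, for a sufficiently small absolute $c_2$,
$$\|U_tW\|\ge\gamma,\quad\|U_tW_\perp\|\le2\gamma,\quad\|U_t\|\le3,\quad\gamma\le c_2/n,\quad\sin\angle(U_tW,X)\le c_2 .$$
Then a later iterate has Frobenius error at most $Cn^{3/8}\gamma^{21/16}$.

By (14) and $\|v_1-X\|\le C\nu$, we have $\|U_t-XS_t\|\le(C\nu+1/K)\|S_t\|$. Also $\|U_tW\|\ge\|U_t^TX\|$ and $X^TU_tW_\perp=0$. So the hypotheses hold with $\gamma=\|S_t\|/2\le Kn^{-2}$, and the error falls below $1/n$.

*Step 2: the volume of $\Omega'$.* By the cone property, $S_0\mapsto S_{T'}$ is injective on $\Omega'$. Tangent vectors with $\delta N_0=0$ stay in the cone. Thus $\delta S_t$ determines $\delta N_t$ linearly, and
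$$\delta S_{t+1}=(\mathrm{Id}+\mu\Lambda)\delta S_t+\mathcal E_t(\delta S_t),\qquad\|\mathcal E_t\|\le C\mu\beta_t^2 .$$
On $\Omega'$, the Jacobian determinant is therefore at least $\exp(rT'\sum_{i\le r_\star}g_i-p)$ in modulus.

The image of $\Omega'$ lies in a ball of volume at most $(C\zeta/\sqrt p)^p$, and the density of $S_0$ is at most $(\sqrt r/\alpha)^p$. We also have $r\sum_{i\le r_\star}g_i=g(rI+p)$ and $e^{-gT'}\le4\|N_0\|_F/\zeta$. Consequently,
$$\mathbb P(S_0\in\Omega'\mid N_0)\le(C\zeta/\alpha)^p\,(4\|N_0\|_F/\zeta)^{rI+p}.$$

*Step 3: integration.* Gaussian moments satisfy $\mathbb E\|U_0\|_F^j\le(2\alpha\sqrt n)^j$ for $0\le j\le nr$. Here $rI+p\le Cr/\nu\le nr$. Markov's inequality bounds the probability of $\|U_0\|_F>\zeta/2$ by $(4\alpha n^{5/2})^{rI}$. The events in parts 1 and 2 thus have probability at most
$$(4\alpha n^{5/2})^{rI}+(C\sqrt n)^p(8\alpha n^{5/2})^{rI}\le(n^3\alpha)^{rI},$$
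where we used $p\le rI/2$. ∎

### 9.3 Proof of Corollary 3.2

In this proof the constants $C$ may depend on $C_1$. For $m\le n^{3/2}$ we have $\ell\le C\sqrt n$, so (9) gives
$$g_{r_\star+1}/g_\ell-1\le Cn^{-1/3}. \tag{15}$$
Hence $I_\ell-I_{r_\star+1}\le Cn^{-1/3}(\ell+1/\nu)$. Since $I_{r_\star+1}\ge c/\nu$ and $\ell\nu\le Cn^{1/4}$, we obtain $I_\ell=(1+o(1))I_{r_\star+1}$.

By (9), $\lambda_{r_\star+1}=(1+o(1))\nu$. By [18], in a finite-rank deformation of a Wigner matrix with bulk edge $\nu$, a fixed spike $\theta>\nu/2$ produces an outlier converging to $\theta+\nu^2/(4\theta)$. So $\lambda_i=\theta_i+\nu^2/(4\theta_i)+o(1)$ for $i\le r_\star$. Uniformity follows by passing to subsequences along which $\nu$ and the $\theta_i$ converge, and using Weyl's inequality. Substituting into Theorem 3.1 gives the formula.

For $r_\star=1$ we have $\theta_1=1$, and the limit as $\mu\to0$ is $1/\nu-1+\nu/4$. ∎

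### 9.4 Proof of Theorem 3.3

Define the $j$th column of $\bar N_0$ to be $\alpha v_{r_\star+j}$, with one exception. If $r\le n-\ell$ and $j\le k$, use instead
$$\alpha\Big(\varphi_{r_\star+j}\,v_{r_\star+j}+\sqrt{1-\varphi_{r_\star+j}^2}\;v_{r_\star+r+j}\Big).$$
Then $\bar N_0^T\bar N_0=\alpha^2\mathrm{Id}$. Moreover, $\bar N_0\in\mathcal S(\Gamma)$ for a zero-one matrix $\Gamma$ that does not depend on $\alpha$, $\mu$ or $\mathcal A$. By Lemma 6.2 we may assume that $\Gamma$ is regular.

The columns of $N^\sharp$ are orthogonal, and the $j$th has squared norm between $d_{r_\star+j}^2$ and $2d_{r_\star+j}^2$. If $r\le n-\ell$, this holds by construction. Otherwise it holds because (13), (15) and $\log(1/\alpha)\le n^{1/4}$ give $(g_{r_\star+1}-g_\ell)T_0=o(1)$. By (12), $\bar N_0$ is admissible.

For $\|S_0\|_F\le\tau_0$, set
$$N_0(S_0)=\bar N_0\big(\mathrm{Id}-\alpha^{-2}S_0^TS_0\big)^{1/2}.$$
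Then $U_0=VS_0+N_0(S_0)$ satisfies $U_0^TU_0=\alpha^2\mathrm{Id}$. Also $\|N_0(S_0)-\bar N_0\|_F\le\tau_0^2/\alpha\lesssim e^{-1.66bT_0}$, so (10) holds. Lemma 7.4 and Theorem 8.1 give an $S_0$ for which $U_0$ memorizes. ∎

## 10 Conclusion

In overparameterized matrix reconstruction, a small initialization does not exclude interpolants that fail to generalize. It makes them improbable, at a rate determined by the width and by the gap of the spectral method.

Some questions remain. We kept $r_\star$ and $\kappa$ fixed, and did not optimize the condition $\alpha\le n^{-25}$. The exponents in Theorem 3.1 are shown to match only for $m\le n^{3/2}$. For $r_\star>1$, gradient descent might also learn some components and memorize the rest. Our lower bound applies to the overall failure probability, but we have not determined its exponent in that case.

## References

[1] D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. NeurIPS, 2021. Numbering as in arXiv:2106.15013.

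[2] Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.

[3] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.

[4] J. Jin, Z. Li, K. Lyu, S. Du and J. Lee. Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. arXiv:2301.11500.

[5] J. S. Wind. Implicit regularization makes overparameterized asymmetric matrix sensing robust to perturbations. arXiv:2309.01796.

[6] X. Xu, Y. Shen, Y. Chi and C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. arXiv:2302.01186.

[7] Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. arXiv:2012.09839.

[8] M. Slawski, P. Li and M. Hein. Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. NeurIPS, 2015.

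[9] S. Liu, D. Papailiopoulos and D. Achlioptas. Bad global minima exist and SGD can reach them. arXiv:1906.02613.

[10] A. Eftekhari and K. Zygalakis. Limitations of implicit bias in matrix sensing: Initialization rank matters. arXiv:2008.12091.

[11] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790.

[12] J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[13] Y. Bakhtin and H.-B. Chen. Atypical exit events near a repelling equilibrium. *Ann. Probab.* 49, 2021.

[14] C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[15] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? ICML, 2019.

[16] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.

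[17] L. Erdős, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229, 2012.

[18] M. Capitaine, C. Donati-Martin and D. Féral. The largest eigenvalues of finite rank deformation of large Wigner matrices: Convergence and nonuniversality of the fluctuations. *Ann. Probab.* 37, 2009.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proof of Lemma 6.2

Condition on $(y,M)$ satisfying (8). This fixes $\mathcal S(\Gamma)$, and $\mathcal B$ has the law described in Section 6.3. By homogeneity we take $\|N\|_F=\|w\|=1$.

**Property (a).** For fixed $N$, we have $\|\mathcal B(NN^T)\|\le2\|NN^T\|_F$ except with probability $e^{-m/2}$. The unit sphere of $\mathcal S(\Gamma)$ has a $c\sigma^2\nu$-net of size at most $(C/(\sigma^2\nu))^n$. This is at most $e^{m/4}$, because $m=2n/\nu^2$ and $\nu$ is small. By (5), both sides of the inequality are $C$-Lipschitz in $N$ on the unit ball. So (a) holds outside an event of probability $e^{-m/4}$.

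**Property (b).** For some $w$ the matrix $\mathcal A^*(w)$ has a few large singular values, which we discard. Let $\|Y\|_{>j}$ be the Frobenius distance from $Y$ to the matrices of rank at most $j$. This function is $1$-Lipschitz and satisfies
$$\|Y+Y'\|_{>j+j'}\le\|Y\|_{>j}+\|Y'\|_{>j'} .$$

Fix $w$, and fix $N$ satisfying the hypotheses of (b). Let
$$H=\mathcal A^*(w)=\langle w,y\rangle M/\|y\|^2+\mathcal B^*(w).$$
We have $\mathbb E(G^\perp)^2=\frac{n+1}2\mathrm{Id}-P^2$ and $\mathbb E\|G^\perp\|^2\le Cn$. Therefore
$$\mathbb E\|HN\|_F^2\ge\nu^2/5,\qquad\mathbb E\|HN\|^2\le C\nu^2\|N\|^2\le Cc_0^2\nu^4 .$$
Since $s\le2/\nu^2$, it follows for small $c_0$ that
$$\mathbb E\|HN\|_{>2s}^2\ge\mathbb E\|HN\|_F^2-2s\,\mathbb E\|HN\|^2\ge\nu^2/6 .$$

As a function of a standard Gaussian vector, $\|HN\|_{>2s}$ has Lipschitz constant at most $\|N\|/\sqrt m\le c_0\nu/\sqrt m$. Its variance is thus at most $c_0^2\nu^2/m$, so its mean is at least $\nu/3$. Gaussian concentration gives
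$$\mathbb P\big(\|HN\|_{>2s}<\nu/6\big)\le\exp\big(-m/(72c_0^2)\big).$$

Take $c_0$-nets of the unit sphere of $\mathbb R^m$ and of the set of eligible $N$. They give at most $(3/c_0)^{2m}$ pairs. For small $c_0$, the lower bound $\nu/6$ holds for all these pairs, except with probability $e^{-m}$.

Now let $w$, $N$, $U$ be as in (b), and let $w'$, $N'$ be the nearest net points. By (6), $\|\mathcal A^*(u)D\|_{>s}\le C\nu\|u\|\|D\|_F$ for all $u$ and $D$. Hence
$$\frac\nu6\le\|\mathcal A^*(w)U\|_F+\|\mathcal A^*(w)(N'-U)\|_{>s}+\|\mathcal A^*(w'-w)N'\|_{>s}\le\|\mathcal A^*(w)U\|_F+3Cc_0\nu .$$
This proves (b) for small $c_0$. The total failure probability is at most $e^{-m/4}+e^{-m}\le e^{-n}$. ∎

## Appendix B: Proofs for the memorization phase

### B.1 Proof of Lemma 7.2

We work in the eigenbasis of $M$. At step $t$, row $i$ of $\bar N_t$ is multiplied by $1+\mu\rho_t\lambda_i$. A direct calculation gives
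$$\rho_{t+1}=\rho_t(1-u_t),\qquad u_t=\frac\mu{\|y\|^2}\sum_{i>r_\star}\lambda_i^2(2+\mu\rho_t\lambda_i)\|v_i^T\bar N_t\|^2 .$$

**Monotonicity.** We have $|\rho_0-1|\le\|\bar N_0\|_F^2$. Suppose that $0<\rho_j\le\rho_0$ for $j\le t$. Then the rows with $\lambda_i\le0$ have not grown, and $q(\bar N_t)<1$. Hence
$$\|M\bar N_t\|_F^2\le1.01\nu\big(\|y\|^2q(\bar N_t)+2.02\nu\|\bar N_0\|_F^2\big)\le2\nu .$$
It follows that
$$\mu\|M\bar N_t\|_F^2\le u_t\le3\mu\|M\bar N_t\|_F^2\le6b. \tag{16}$$
By induction, $\rho_t$ is positive and nonincreasing for all $t$.

**Upper bounds on the rows.** Let $t\le2T_0$. A row with $\lambda_i>0$ exceeds the corresponding row of $(\mathrm{Id}+\mu M)^t\bar N_0$ by a factor of at most $\exp(2.02bT_0\|\bar N_0\|_F^2)\le2$.

Call row $i$ *fast* if $g_i\ge0.9b$, and *slow* otherwise. Fast rows have $\lambda_i\ge0.9\nu$. The slow rows of $\bar N_t$ have total Frobenius norm at most
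$$2e^{0.9bt}\|\bar N_0\|_F\le\tfrac2ne^{0.9b(t-T_0)}. \tag{17}$$
Each fast row of $\bar N_t$ is the corresponding row of $N^\sharp$ times a positive factor, which is at most
$$2e^{0.9b(t-T_0)}\ \text{ if }t\le T_0,\qquad2e^{1.01b(t-T_0)}\ \text{ if }t\ge T_0. \tag{18}$$

**The time $T$.** By (17) and (18), $1-\rho_t\le Ce^{1.8b(t-T_0)}$ for $t\le T_0$. At time $T_0$, the factor of each fast row is therefore at least
$$\exp\Big(-2b\sum_{t<T_0}(1-\rho_t)_+\Big)\ge c .$$
The fast rows of $N^\sharp$ have squared norm at least $1/(5\nu)$, and fast rows never shrink. So $\|M\bar N_t\|_F^2\ge c\nu$ for $t\ge T_0$. By (16),
$$T\le T_0+C\log(2/\rho_\star)/b\le2T_0 .$$
Conversely, $1-\rho_T\ge1/2$ forces $T\ge T_0-C/b$.

**Conclusion.** The bounds on $\|\bar N_t\|_F$ and $\|\bar N_t\|$ now follow from (17), (18) and admissibility, using $n^{-2}\le\sigma^4\nu$. The bound on $\rho_t-\rho_{t+1}$ follows from (16). Next, $\|\bar Z_t\|_F\le\|\bar N_t\|\|\bar N_t\|_F\lesssim\sigma^2a_t$, and property (a) bounds $\mathcal B(\bar Z_t)$.

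At time $T$ we have $1-\rho_\star\le q(\bar N_T)<1$. The slow rows have norm $o(1)$, and the fast rows have $\lambda_i\in[0.9\nu,1.01\nu]$. This gives the last two assertions. ∎

### B.2 Proof of Lemma 7.3

For $j\le t$, put
$$D_j=N_j-\bar N_j,\qquad x_j=\nu\|D_j\|_F^2,\qquad h_j=\|\mathcal B(Z_j)\|^2,\qquad\xi_j=\sqrt{x_ja_j}+\sigma^2a_j .$$
By (10) and $|T-T_0|\lesssim1/b$, we have $x_0\le\sigma^4a_0^{3/2}$. We prove $x_j\le a_j$ by induction.

As long as this bound holds, $\nu\|U_j\|_F^2\lesssim a_j$. Since $f(U_0)\le1$, Lemma 6.1 then shows that $f(U_j)$ is nonincreasing and that $\|U_j\|\lesssim1$. We drop the index $j$ in the next two steps.

**Step 1: estimates at a fixed time.** We have $\|S\|_F^2\le4\sigma^2a$ and $\nu\le\sigma^2$. Therefore
$$\nu\|U-\bar N\|_F^2\lesssim x+\sigma^4a,\qquad\nu\|Z-\bar Z\|_*\lesssim\xi,$$
$$|q(U)-q(\bar N)|\lesssim\nu\|D\|_F(\|N\|_F+\|\bar N\|_F)+\|S\|_F^2\lesssim\xi. \tag{19}$$
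Together with Lemma 7.2, this gives $\|\mathcal A(Z-\bar Z)\|\lesssim\sqrt h+\xi$. By (4),
$$\|U\|^2\le\|Z\|_F\lesssim\sqrt h+\xi. \tag{20}$$

**Step 2: one iteration.** By (3), the next value of $D$ is $D+\mu F-\mu\Pi R$, where
$$F=\rho MD+(q(\bar N)-q(U))MN .$$
By (19), $\|F\|_F\le1.02\nu\|D\|_F+O(\sqrt{\nu a}\,\xi)$. By duality and (5), $\|R\|_F\lesssim\sqrt h$.

Since $D=U-(\bar N+VS)$,
$$-2\langle R,D\rangle=-2h+2\big\langle\mathcal B(Z),\mathcal B(U(\bar N+VS)^T)\big\rangle\le-h+\|\mathcal B(U(\bar N+VS)^T)\|^2 .$$
Write
$$U(\bar N+VS)^T=\bar Z+(U-\bar N)\bar N^T+U(VS)^T .$$
By Lemma 7.2 and (5), the images of the first two terms under $\mathcal B$ have norm $O(\xi)$. By (5) and (20), the image of the third has squared norm at most
$$C(\|U\|^2+\nu^2\|U\|_F^2)\|S\|_F^2\lesssim(\sqrt h+\xi)\xi .$$
Hence $-2\langle R,D\rangle\le-\frac34h+O(\xi^2)$.

Now expand $\nu\|D+\mu F-\mu\Pi R\|_F^2$. The cross term with $F$ is at most $2.04bx+O(b\xi^2)$. The terms quadratic in $\mu$ are $O(b^2x+b^2\xi^2+\mu bh)$. As $\mu$ is small, we obtain
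$$x_{j+1}\le\big(1+2.1b+O(ba_j)\big)x_j-\tfrac b2h_j+O(b\sigma^4a_j^2). \tag{21}$$

**Step 3: summation.** We have $\sum_{j\le T}ba_j\lesssim1$. Also, $a_j^{3/2}$ grows at rate $2.7b$, which exceeds $2.1b$. So (21) gives
$$x_{j+1}\lesssim e^{2.1b(j+1)}x_0+\sum_{i\le j}e^{2.1b(j-i)}b\sigma^4a_i^2\lesssim\sigma^4a_{j+1}^{3/2}.$$
For small $\sigma$ this closes the induction. It also shows that $\xi_j\lesssim\sigma^2a_j$, so Step 1 proves the first two bounds of the lemma. Summing (21) over $j<t$ gives
$$b\sum_{j<t}h_j\lesssim\sigma^4a_t. \tag{22}$$

**Step 4: a pointwise bound on $h_t$.** Let $j\le t$. Since $f(U_t)\le f(U_j)$, equations (2) and (19) and Lemma 7.2 imply
$$h_t\le h_j+O\big((\sigma^2+b(t-j))a_t\big).$$
Let $J=\lceil\sigma^2/b\rceil\le2\sigma^2/b$. If $t\ge J$, then by (22) some $j\in[t-J,t)$ has $h_j\lesssim\sigma^2a_t$. If $t<J$, take $j=0$. Since $a_0\lesssim n^{-36}$, we then have
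$$h_0\lesssim\|U_0\|_F^4\lesssim a_0^2/\nu^2\le\sigma^2a_0 .$$
In both cases $h_t\lesssim\sigma^2a_t$. Finally, (20) gives $\|Z_t\|_F\lesssim\sigma\sqrt{a_t}$. ∎
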